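# The Sample Complexity of Validation from Complementary Labels with a Singular Transition Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementary-label learning (CLL) trains a classifier from labels that name a wrong class. The reduction to probability estimates of Lin and Lin can learn a deterministic target whenever the transition matrix has distinct rows, and it comes with a validation score that never inverts the matrix. We determine what validation without an inverse must cost. Fix any known singular transition matrix with distinct rows, and let the target be constant on each of $N$ known cells. Selecting the best of $2^D$ candidates, $D\le N/2$, up to a small constant expected regret takes $\Theta(N/\log(eN/D))$ complementary labels in the worst case. With enough unlabeled data it takes $\Theta(N^{1-1/t}D^{1/t})$, where $t$ is the least tensor power at which the rows become linearly independent. Both bounds follow from one minimax rate, which is tight for all labeled and unlabeled sample sizes up to constants that depend on the matrix. For linear targets in $\mathbb R^d$ and no unlabeled data, choosing between just two candidates takes $\Theta(d)$ labels, which is enough to learn the target. For possibly invertible matrices with zero diagonal and other entries bounded below, this cost is $\Theta(\min\{d,\sigma_{\min}^{-2}\})$ when the number of classes is fixed.

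## 1 Introduction

Weak supervision is useful when correct labels are too expensive to collect. In *complementary-label learning* (CLL) [1], the annotator names one class that the instance does not have. This complementary label (CL) is drawn from the row of a transition matrix $T$ indexed by the true class. A learner who cannot afford ordinary labels for training usually cannot afford them for validation either, so trained models must also be compared using CLs.

Ishida et al. [1,2] introduced an unbiased risk estimator (URE) that serves this purpose for uniform CLs, and [3] studied its use for evaluating AI systems. Van Rooyen and Williamson [4] analyzed such estimators for general transitions that can be inverted. Wang, Ning and Roth [5] showed that distinct rows suffice for learning if the hypothesis set contains a deterministic target. Lin and Lin [6] reduced CLL to complementary probability estimates (CPE) followed by decoding, again without invertibility. They proposed validating by the quality of the estimates, with singular and ill-conditioned matrices as the motivation.

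These works leave the cost of validation open when $T$ is singular. The URE does not exist in that case, and the guarantees of [5,6] are informative when a candidate is perfect or nearly so. They do not say how to find the best of several imperfect candidates. One can always learn the target by CPE and compare the candidates with it, but this pays for the whole target in order to make one choice.

We determine how much of that cost can be avoided. Throughout, $T$ is known and has distinct rows, labels are deterministic, and the bounds are worst-case over candidates and distributions. Our contributions are as follows.

1. For every fixed singular $T$ and targets constant on $N$ known cells, we find the minimax regret of selecting among $2^D$ candidates, $D\le N/2$, up to constants that depend on $T$ (Theorem 1). Without unlabeled data, the cost $N$ of the CPE route can be lowered by a factor of order $\log(eN/D)$ and no more.
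2. In the same model, unlabeled data raise the saving to $(N/D)^{1/t}$, where $t$ is an algebraic invariant of $T$. We give the whole trade-off between the two kinds of data and an explicit score that attains it.
3. For linear targets, two candidates, a small fixed regret and no unlabeled data, the CPE route is optimal up to a constant for every singular $T$. When $T$ has zero diagonal and its other entries are bounded below, the better of URE and CPE is optimal at every level of conditioning (Theorem 2).

## 2 Problem Setup

This section describes how the data are generated and then defines the validation problem.

### 2.1 Complementary-label learning

There are $K\ge3$ classes. An instance $x$ is drawn from an unknown distribution $P$ on $\mathcal X$, and its class is $g(x)$ for an unknown target $g$. This is the *realizable case* of [6]. Given $x$, the label $\bar y$ is drawn from the row $T_{g(x)}$ of a known $K\times K$ stochastic matrix $T$. We assume

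$$\gamma=\min_{i\ne j}\|T_i-T_j\|_1>0 .$$

In CLL the diagonal of $T$ is zero, but we use this only where stated. The error of a classifier $h$ is $R_{01}(h)=P(h(x)\neq g(x))$. We write $e_k$ for the $k$-th unit vector and $\sigma_{\min}$ for the smallest singular value of $T$. Logarithms are natural.

The *degree* of $T$ is

$$t=\min\{s\ge1:\ T_1^{\otimes s},\dots,T_K^{\otimes s}\text{ are linearly independent}\}.$$

Here $T_k^{\otimes s}$ is the law of $s$ independent CLs from class $k$. Thus $t=1$ exactly when $T$ is invertible.

We always have $t\le K-1$, a standard fact in the study of grouped samples [7]. To see it, take a linear functional with distinct values on the rows. Lagrange interpolation expresses the indicator of each row as a polynomial of degree $K-1$ in that functional. The identity $\sum_jT_{kj}=1$ makes the polynomial homogeneous.

### 2.2 Validation

A validation rule receives a finite set $H$ of classifiers, $n\ge1$ independent pairs $(x,\bar y)$, and $u\ge0$ further independent unlabeled instances. The set $H$ is fixed before these data are drawn and need not contain $g$. The rule may be randomized. It returns $\hat h\in H$ and incurs

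$$\operatorname{reg}(\hat h)=R_{01}(\hat h)-\min_{h\in H}R_{01}(h).$$

We consider two families of targets.

(a) *Cell targets.* The space $\mathcal X$ is divided into $N$ known nonempty cells, and $g$ is constant on each. The cells may be leaves of a tree, bins of a histogram, or single instances. Candidates need not be constant on cells. The minimax regret is

$$\mathcal V=\sup_{|H|\le 2^D}\ \inf_{\hat h}\ \sup_{P,g}\ \mathbb E\operatorname{reg}(\hat h).$$

(b) *Linear targets.* Here $\mathcal X=\mathbb R^d$ with $d\ge2$, and $g$ is the argmax of $K$ affine functions, with ties going to the smallest index.

## 3 Proposed Framework

Section 3.1 explains the obstacle that a singular matrix creates. Section 3.2 builds the validation score and states the matching bounds. Section 3.3 relates them to earlier methods.

**Table 1.** CLs needed for a small fixed regret with cell targets and $2^D$ candidates. Constants depend on $T$ and on the regret.

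| Method | Transition matrix | Number of CLs |
|---|---|---|
| URE [1,2,4] | invertible | $O(D)$ |
| Learn by CPE [6], then compare | distinct rows | $O(N)$ |
| Optimal, no unlabeled data | singular, distinct rows | $\Theta(N/\log(eN/D))$ |
| Optimal, enough unlabeled data | singular, distinct rows | $\Theta(N^{1-1/t}D^{1/t})$ |

### 3.1 Motivation

By the definition of $t$, two different mixtures of classes give the same distribution to any $t-1$ CLs from one cell. Only cells with at least $t$ CLs can tell these mixtures apart. If all cells have equal mass, such cells begin to appear when $n$ is of order $N^{1-1/t}$.

When the masses are unknown, there is a second obstacle. The cells that collect $t$ labels tend to be heavy, and heavy cells may have different classes from light ones. A rule must then extrapolate to the light cells. Unlabeled data reduce this obstacle because they reveal the masses.

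### 3.2 Methodology

**Overview.** Assume that $T$ is singular, so $t\ge2$, and put

$$\nu=n+u,\qquad \rho=n/\nu,\qquad \theta=(D/N)^{1/t}.$$

We estimate the class indicator of each sufficiently populated cell without bias. We then reweight these cells to account for the others. The rule uses $\mathrm{Poi}(n/2)$ labeled and $\mathrm{Poi}(u/2)$ unlabeled instances. Different cells are then independent, and each pooled instance carries a CL independently with probability $\rho$.

**Estimation Phase: Class Indicators.** In a cell with few labels we invert the $t$-th tensor power of $T$. In a cell with many labels we apply the $L_1$ decoder of [6] and remove its bias.

**Proposition 1.** *Suppose a cell of class $y$ contains $m\ge t$ instances, each labeled independently with probability $\rho$. There is a statistic $V\in\mathbb R^K$, computed from its CLs and from $m,\rho,T$, with $\mathbb EV=e_y$. For every $k$ and every real $m_0\in[1,m]$ with $m_0\rho\le1$,*

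$$\log\mathbb E\exp\big(sm(V-e_y)_k\big)\le \frac{C_1s^2m_0^2}{(m_0\rho)^t}\qquad\text{whenever }|s|\le \frac{c_1(m_0\rho)^t}{m_0}.$$

*The constants $c_1,C_1>0$ depend only on $T$.*

**Weighting Phase: Accounting for Light Cells.** The natural weight of a cell with $m$ instances is $m$, but $V$ is unavailable when $m<t$. We use a weight $m-b(m)$ that vanishes there and has nearly the same mean.

**Proposition 2.** *For every real $M\ge1$ there is a sequence $b(0),b(1),\dots$ such that $b(m)=m$ for $m<t$ and*

$$\sup_m|b(m)|\le C_2e^{4t^2M},\qquad \sup_{\mu\ge0}\big|\mathbb E\,b(\mathrm{Poi}(\mu))\big|\le C_2/M ,$$

*where $C_2$ depends only on $t$.*

The proofs are in Appendices A.1 and A.2. If $\rho\ge\theta$, we use this sequence with $M=1+\log(\rho/\theta)/(8t^2)$. If $\rho<\theta$, we use $b(m)=m\,\mathbf 1[m<t\theta/\rho]$.

**Validation Phase: The Minimax Rate.** Let cell $c$ contain $m_c$ instances. Let $\hat p_c(h)$ be the empirical distribution of the predictions of $h$ on them. We select the candidate that maximizes

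$$\hat A(h)=\frac2\nu\sum_c\big(m_c-b(m_c)\big)\,\langle\hat p_c(h),V_c\rangle, \tag{1}$$

where terms of weight zero are omitted. This rule is optimal.

**Theorem 1.** *Let $T$ be singular with distinct rows. For cell targets and all integers $n\ge1$, $u\ge0$ and $1\le D\le N/2$,*

$$\mathcal V\asymp\min\Big\{1,\ \Phi+\sqrt{\frac D{n+u}}\Big\},\qquad 
\Phi=\begin{cases}\dfrac{N}{(n+u)\log(e\rho/\theta)},&\rho\ge\theta,\\[3mm] \dfrac{N^{1-1/t}D^{1/t}}{n},&\rho<\theta.\end{cases}$$

*The upper constant depends only on $T$ and the lower constant only on $K$. The lower bound of order $\min\{1,\Phi\}$ also holds for rules that may output any classifier. For such rules, the lower bound of order $\min\{1,N^{1-1/t}D^{1/t}/n\}$ holds even when $P$ is known.*

The proof is in Appendices A.3 and A.4. Because the lower bound allows arbitrary outputs, training a new model on the validation data does not remove the term $\Phi$. The two ends of the trade-off are as follows.

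**Corollary 1.** *In the setting of Theorem 1, let $\epsilon>0$ be below a constant that depends only on $K$. Up to constants that depend on $T$, the number of CLs needed for expected regret $\epsilon$ is*

$$\frac{N}{\epsilon\log(eN/D)}+\frac D{\epsilon^2}\quad\text{if }u=0,\qquad\qquad \frac{N^{1-1/t}D^{1/t}}{\epsilon}\quad\text{if $u$ is large enough.}$$

For cell targets, two candidates can therefore be compared with $o(N)$ labels. For linear targets there is no corresponding saving. Let $n^*$ be the least $n$ such that, with $u=0$, every pair of candidates admits a rule with expected regret at most $\epsilon$ for all $P$ and all linear targets.

**Theorem 2.** *There is $\epsilon_K>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_K]$.*

*(a) If $T$ is singular with distinct rows, then $n^*\asymp d$, with constants that depend only on $K,\gamma,\epsilon$.*

*(b) If $T$ has zero diagonal and all other entries are at least $\omega>0$, then*

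$$n^*\asymp\min\{d,\ \sigma_{\min}^{-2}\},$$

*with constants that depend only on $K,\omega,\epsilon$. Here $T$ may be singular or invertible.*

The proof is in Appendix A.5.

### 3.3 Connection to Previous Methods

The URE has regret $O(\sigma_{\min}^{-1}\sqrt{D/n})$ for every target. Learning a cell target by CPE and comparing the candidates with it gives $O(N/n+\sqrt{D/n})$. Appendix B derives both bounds. At a fixed regret, the optimal cost $D^{1/t}N^{1-1/t}$ with unlabeled data is a weighted geometric mean of these two costs.

The validation score of [6], the surrogate complementary estimation loss (SCEL), compares probability estimators. Every classifier $h$ is the decoding of the estimator $x\mapsto T_{h(x)}$, so our lower bounds apply to SCEL and to any replacement for it.

Two other obstacles in weak supervision differ from ours. Maia Polo et al. [8] bound accuracies that the observed distribution does not identify, whereas here accuracy is identified. Diakonikolas et al. [9] prove statistical-query lower bounds for linear classifiers under particular singular noise matrices. Our bounds are information-theoretic and cover every singular matrix with distinct rows.

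Several techniques come from other problems.

- Lower bounds that match the statistics of rarely seen elements come from support-size estimation [10,11,12], as does the scale $N/\log N$.
- The weights of Proposition 2 are in the spirit of [12] and of smoothed Good–Toulmin estimation [13].
- Theorem 2 uses the hidden-direction method of [14].
- The term $\sqrt{D/(n+u)}$ is already present with ordinary deterministic labels; compare [15].

With ordinary labels, [16,17] ask whether evaluating or testing a model class is cheaper than learning it. To our knowledge, the rates for validation under a singular transition are new.

## 4 Examples and Discussion

**Do singular matrices arise from natural annotators?** Place eight classes on a cycle, and let the annotator name one of the two neighbors of the true class uniformly at random. Then $\gamma=1$ and $T_1-T_3+T_5-T_7=0$. Two different CLs identify the class, so $t=2$. At a small fixed regret, comparing two candidates on $N$ cells takes $\Theta(N/\log N)$ CLs without unlabeled data and $\Theta(\sqrt N)$ with enough of it.

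**Can the benchmark matrices be singular?** The *Weak* family in [6] has $K=10$. Each row contains three copies each of $9/60$, $6/60$ and $5/60$. Put $A=\{1,2,3\}$ and $B=\{4,5,6\}$, and choose the numerators as follows.

- A row in $A$ has $0,9,9$ on $A$, has $6,6,6$ on $B$, and has $9,5,5,5$ elsewhere.
- A row in $B$ is defined symmetrically.
- Every other row has $9,6,5$ on $A$, on $B$, and on its remaining off-diagonal entries.

Each row gives equal mass to $A$ and $B$, so the matrix is singular. Theorem 2(b) applies to all members of both the Weak and the Strong family.

**Does every exponent occur?** Let $T_k=\frac{k-1}{K-1}e_1+\frac{K-k}{K-1}e_K$, which has zero diagonal. The entries of $T_k^{\otimes s}$ are polynomials of degree at most $s$ in $k$. These tensors span at most $s+1$ dimensions, so $t=K-1$. Hence every $t\ge2$ occurs.

**Can a score avoid ill-conditioning by not inverting $T$?** In the setting of Theorem 2(b), it can do so only when the validation set is, up to a constant, large enough to learn the target. Below that size every rule needs order $\sigma_{\min}^{-2}$ labels in the worst case. This is consistent with the error bound of [6] and with the good empirical behavior of SCEL reported there.

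## 5 Conclusion

For deterministic targets, distinct rows make validation from CLs possible, but a singular matrix makes its cost grow with the complexity of the target. For cell targets we found the minimax rate. The saving over the CPE route is logarithmic without unlabeled data and polynomial with it. For linear targets at a small fixed regret and without unlabeled data, it is at most a constant factor. We have not optimized the dependence on the number of classes, or the dependence on $\epsilon$ in Theorem 2. The effect of unlabeled data on linear targets remains open.

## A Proofs

In A.1–A.3, $C$ denotes a constant that depends only on $T$ and may change between occurrences.

### A.1 Proof of Proposition 1

Let $J\sim\mathrm{Bin}(m,\rho)$ be the number of CLs, and put $\lambda=m\rho$. Let $\hat y$ be the class whose row is nearest in $L_1$ to their empirical distribution, with $\hat y=1$ if $J=0$.

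For $J\ge1$, an error forces the empirical frequency of some subset of $[K]$ to exceed its probability by at least $\gamma/4$. Hoeffding's inequality gives $\Pr(\hat y\ne y\mid J)\le2^Ke^{-J\gamma^2/8}$, which also holds for $J=0$. With $\kappa=1-e^{-\gamma^2/8}$, averaging over $J$ gives

$$\Pr(\hat y\ne y)\le\delta:=2^Ke^{-\kappa\lambda}. \tag{2}$$

Put $\Lambda=(K+2)\log 2/\kappa$, and write $\xi=m(V-e_y)_k$.

*Case $\lambda\le\Lambda$.* The tensors $T_y^{\otimes t}$ are linearly independent. Hence there is $U:[K]^t\to\mathbb R^K$ whose mean under $T_y^{\otimes t}$ is $e_y$ for every $y$. Define the unbiased statistic

$$V=\frac{\mathbf 1[J\ge t]}{\Pr(J\ge t)}\,U(\bar y_1,\dots,\bar y_t).$$

Divide the instances into $t$ groups, each of size at least $m/(2t)$. Requiring a label in every group gives

$$\Pr(J\ge t)\ge(1-e^{-\lambda/(2t)})^t\ge\lambda^t/C.$$

Since $t\ge2$ and $m\ge m_0$,

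$$|\xi|\le\frac{Cm}{\lambda^t}\le\frac{Cm_0}{(m_0\rho)^t},\qquad \mathbb E\xi^2\le\frac{Cm^2}{\lambda^t}\le\frac{Cm_0^2}{(m_0\rho)^t}.$$

The claim follows from $e^z\le1+z+z^2$ for $|z|\le1$.

*Case $\lambda>\Lambda$.* Now $\delta\le1/4$. Let $Q_{yk}$ be the probability that $\hat y=k$ in a cell of class $y$. In the maximum row-sum norm, $\|Q-I\|\le2\delta\le1/2$. Thus $Q$ is invertible and $\|Q^{-1}-I\|\le4\delta$.

Let $V$ be row $\hat y$ of $Q^{-1}$. Then $\mathbb EV=e_y$ and $\rho|\xi|\le\lambda(\mathbf 1[\hat y\ne y]+4\delta)$. Therefore

$$\mathbb Ee^{\kappa\rho|\xi|}\le e^{4\kappa\lambda\delta}(1+\delta e^{\kappa\lambda})\le C.$$

Expanding the exponential and using $\mathbb E\xi=0$ gives $\mathbb Ee^{s\xi}\le1+Cs^2/\rho^2$ for $|s|\le\kappa\rho$. Finally, $m_0\rho\le1$ and $t\ge2$ imply $(m_0\rho)^t/m_0\le\rho$ and $\rho^{-2}\le m_0^2/(m_0\rho)^t$. ∎

### A.2 Proof of Proposition 2

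The function $\psi(z)=\sin^2\sqrt z$ is entire, equals $z+O(z^2)$ at zero, and maps $[0,\infty)$ into $[0,1]$. Choose $\alpha_1,\dots,\alpha_{t-1}$ so that

$$\sum_{j=1}^{t-1}\alpha_j\psi(z)^j=\frac zMe^{z/M}+O(z^t).$$

This is a unit triangular system. Its matrix depends only on $t$, and its right-hand entries lie in $[0,1/M]$. Hence $\sum_j|\alpha_j|\le C_2/M$ for a constant $C_2$ that depends only on $t$. Define $b$ by

$$F(\mu)=\sum_{j=1}^{t-1}\alpha_j\psi(M\mu)^j=\sum_{m\ge0}b(m)\frac{\mu^m}{m!}.$$

Since $F(\mu)=\mu e^\mu+O(\mu^t)$, we have $b(m)=m$ for $m<t$. Also,

$$|\mathbb E\,b(\mathrm{Poi}(\mu))|=e^{-\mu}|F(\mu)|\le C_2/M.$$

The function $\sin^{2j}w$ is a combination of $\cos(2iw)$, $0\le i\le j$, whose coefficients have absolute sum one. So the coefficient of $\mu^m$ in $\psi(M\mu)^j$ has modulus at most $(4t^2M)^m/(2m)!$. Using $(2m)!\ge m!^2$,

$$|b(m)|\le C_2\frac{(4t^2M)^m}{m!}\le C_2e^{4t^2M}.\qquad ∎$$

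### A.3 Proof of Theorem 1: Upper Bound

**Reduction to Poisson sample sizes.** We may assume $D\le\nu$, since otherwise the bound is trivial. If $0<u<n$, discard the unlabeled data. This increases the claimed rate by at most a factor of two. So assume $u=0$ or $u\ge n$.

Draw $n'\sim\mathrm{Poi}(n/2)$ and $u'\sim\mathrm{Poi}(u/2)$. If $n'>n$ or $u'>u$, return any candidate. By Chebyshev's inequality this has probability at most $4/n$. The inequality $\log(ez)\le z$ gives $\Phi\ge N\theta/n\ge1/n$, so this event costs at most $4\Phi$. It remains to analyze (1) on the Poisson sample.

**Parameters.** In both regimes there are $m_0,B,b_0$ such that

$$b(m)=m\ \text{ for }m<\max\{t,m_0\},\qquad |m-b(m)|\le Bm,\qquad |b(m)|\le Bm_0,$$

and $\sup_\mu|\mathbb E\,b(\mathrm{Poi}(\mu))|\le b_0$.

- If $\rho\ge\theta$, Proposition 2 allows $m_0=1$, $B=C\sqrt{\rho/\theta}$ and $b_0=C/\log(e\rho/\theta)$.
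- If $\rho<\theta$, take $m_0=\theta/\rho$, $B=t$ and $b_0=tm_0$.

In both cases $r_0:=(m_0\rho)^t$ lies in $[D/N,1]$.

**Decomposition.** Put $A(h)=1-R_{01}(h)$. Let $a_c(h)$ be the fraction of sampled instances in cell $c$ on which $h$ is correct, with $a_c(h)=0$ if there are none. Then $\frac\nu2(\hat A-A)=S_1+S_2-S_3$, where

$$S_1=\sum_c(m_c-b(m_c))\langle\hat p_c,V_c-e_{g(c)}\rangle,\qquad S_2=\sum_cm_ca_c-\frac{\nu A}2,\qquad S_3=\sum_cb(m_c)a_c.$$

We use the usual maximal inequality. If $s>0$ and $\log\mathbb Ee^{\pm sS(h)}\le\Psi$ for all $h\in H$, then

$$\mathbb E\max_h|S(h)|\le\frac{\log(2|H|)+\Psi}{s}\le\frac{2D+\Psi}s. \tag{3}$$

For $S_1$, condition on the pooled instances, but not on which of them are labeled. The $V_c$ are then independent and satisfy Proposition 1. Apply convexity to the average with weights $\hat p_c$. This shows that (3) holds with $\Psi=C_1NB^2s^2m_0^2/r_0$ whenever $Bs\le c_1r_0/m_0$. The choice $s=c_1\sqrt{Dr_0/N}/(Bm_0)$ is allowed because $r_0\ge D/N$. It gives

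$$\mathbb E\max_h|S_1|\le CBm_0\sqrt{ND/r_0}.$$

The variable $S_2$ is a centered Poisson variable with parameter at most $\nu$. Taking $s=\sqrt{D/\nu}\le1$ and $\Psi=\nu s^2$ gives $\mathbb E\max_h|S_2|\le3\sqrt{D\nu}$.

The summands of $S_3$ are independent and bounded by $Bm_0$. Since $b(0)=0$, the summand of a cell of positive mass has mean $\mathbb E\,b(m_c)\cdot P(h=g\mid c)$. Hoeffding's lemma and (3) give

$$\mathbb E\max_h|S_3|\le Nb_0+CBm_0\sqrt{ND}.$$

The regret is at most $2\max_h|\hat A(h)-A(h)|$. Therefore

$$\mathbb E\operatorname{reg}(\hat h)\le\frac C\nu\Big(Nb_0+Bm_0\sqrt{ND/r_0}+\sqrt{D\nu}\Big).$$

If $\rho\ge\theta$, then $\sqrt{ND/r_0}=N(\theta/\rho)^{t/2}\le N\theta/\rho$. The first two terms in the bracket are then at most $CN/\log(e\rho/\theta)=C\nu\Phi$. If $\rho<\theta$, both equal $tN\theta/\rho=t\nu\Phi$. ∎

### A.4 Proof of Theorem 1: Lower Bound

The construction correlates the class of a cell with its mass. The following lemma states what is required of the masses.

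**Lemma 1.** *Let $(\mu,\beta)$ be a finitely supported random pair with $\mu\ge0$, $\beta\in\{\pm1\}$ and $\Delta:=\mathbb E[\beta\mu]>0$. Suppose that $\mathbb E\mu\le9\Delta$, that $\mathbb E\mu^2\le\Delta/(8K)$, and that*

$$\tau:=\sum_{m\ge t}\Pr(\mathrm{Bin}(m,\rho)\ge t)\,\Big|\mathbb E\Big[\beta e^{-\mu}\frac{\mu^m}{m!}\Big]\Big|\le\frac{\theta^t}4 .$$

*Then there are $2^D$ candidates for which every rule, with arbitrary output, has worst-case expected regret at least $c_K\min\{1,N\Delta/\nu\}$. Here $c_K>0$ depends only on $K$. If $\mu$ is constant, the hard instances share a single distribution $P$.*

*Proof.* Choose $v$ with $\|v\|_\infty=1$ and $\sum_kv_kT_k^{\otimes(t-1)}=0$. Summing out coordinates gives

$$\sum_kv_kT_k^{\otimes j}=0\qquad(0\le j<t). \tag{4}$$

In particular $\sum_kv_k=0$. Let $k_+$ maximize $v_k$ and let $k_-$ minimize it, so that $v_{k_+}-v_{k_-}\ge1$.

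*The prior.* Put $q=\lfloor(N-1)/D\rfloor$, so that $N/2\le qD\le N-1$. Take a point $x_0$ and $D$ blocks of $q$ points, all in different cells. Draw $\eta$ uniformly from $\{\pm1\}^D$. For each point $x$ in block $j$, independently draw a copy $(\mu_x,\beta_x)$ of $(\mu,\beta)$. Give its cell class $k$ with probability

$$(1+\eta_j\beta_xv_k)/K.$$

All other cells have class 1. The candidate $h_\eta$ predicts $k_{\eta_j}$ on block $j$ and 1 elsewhere. Put

$$W=\sum_x\mu_x,\qquad C_0=1296K,\qquad \Gamma=C_0(\nu+\mathbb EW).$$

Let $P(x)=\mu_x/(\Gamma+W)$ on the blocks and $P(x_0)=\Gamma/(\Gamma+W)$. For a classifier $h$, define

$$X(h)=\sum_x\mu_x\big(\mathbf 1[h_\eta(x)=g(x)]-\mathbf 1[h(x)=g(x)]\big),$$

where the sum is over the blocks. Since $h_\eta$ is correct at $x_0$ and $|X(h)|\le W$,

$$\operatorname{reg}(h)\ge\frac{X(h)}{\Gamma+W}\ge\frac{X(h)}\Gamma-\frac{W^2}{\Gamma^2}. \tag{5}$$

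*Poisson sample sizes.* Extend both samples to infinite sequences. Take prefixes of lengths $\mathrm{Poi}(\rho(\Gamma+W))$ and $\mathrm{Poi}((1-\rho)(\Gamma+W))$. These lengths have means at least $C_0n$ and $C_0u$.

Let $\tilde h$ equal the output $\hat h$ of the rule if the prefixes contain the original samples, and the constant 1 otherwise. Given the draw from the prior, the second case has probability at most $8/C_0$ by Chebyshev's inequality. Hence $\mathbb EX(\hat h)\ge\mathbb EX(\tilde h)-8\,\mathbb EW/C_0$.

Since $\mathbb E\mu^2\le\mathbb E\mu$, we also have $\mathbb EW^2\le\mathbb EW(\mathbb EW+1)\le\Gamma\,\mathbb EW/C_0$. Thus (5) gives

$$\mathbb E\operatorname{reg}(\hat h)\ge\frac{\mathbb EX(\tilde h)-9\,\mathbb EW/C_0}{\Gamma}. \tag{6}$$

*The signs are hidden.* The *record* of a point consists of its number $m$ of occurrences in the prefixes, its number $J$ of labeled occurrences, and its list of CLs. Given $\eta$, the records are independent. The prefixes have the law of a uniformly random interleaving of the records. We may therefore regard $\tilde h$ as a function of the records and an independent seed.

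For a point in block $j$, a given record has probability

$$\Pr(\mathrm{Bin}(m,\rho)=J)\ \mathbb E\Big[e^{-\mu}\frac{\mu^m}{m!}\cdot\frac1K\sum_k(1+\eta_j\beta v_k)\prod_{i=1}^JT_{k\bar y_i}\Big].$$

By (4), this does not depend on $\eta_j$ when $J<t$. For all $J$ we have $\|K^{-1}\sum_kv_kT_k^{\otimes J}\|_1\le1$. So changing $\eta_j$ moves the law of one record by at most $\tau$ in total variation. It moves the law of all records by at most $q\tau\le1/4$.

*The contribution of one point.* Fix $x$ in block $j$. Let $\hat k$ be the prediction at $x$ that $\tilde h$ would make if the record of $x$ were replaced by the empty record. The total variation bound gives $\mathbb E[\eta_jv_{\hat k}]\le1/4$.

The predictions $\hat k$ and $\tilde h(x)$ agree unless $x$ occurs, and $\mathbb E[\mu_x\mathbf 1[x\text{ occurs}]]\le\mathbb E\mu^2$. Given $\eta$, the variable $\hat k$ is independent of $(\mu_x,g(x))$, and

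$$\mathbb E\big[\mu_x\mathbf 1[g(x)=k]\mid\eta\big]=(\mathbb E\mu+\eta_jv_k\Delta)/K .$$

The contribution of $x$ to $\mathbb EX(\tilde h)$ is therefore at least

$$\frac\Delta K\Big(\frac{v_{k_+}-v_{k_-}}2-\frac14\Big)-\mathbb E\mu^2\ge\frac\Delta{8K}.$$

Sum over $x$ and use $\mathbb EW\le9qD\Delta$ in (6). This gives

$$\mathbb E\operatorname{reg}(\hat h)\ge\frac{qD\Delta}{16KC_0(\nu+9qD\Delta)}.$$

Since $qD\ge N/2$, the lemma follows. ∎

**The bound $N\theta/n$.** Apply Lemma 1 with $u=0$, $\beta=1$ and $\mu=\Delta=\theta/(8K)$. The moment conditions hold, and

$$\tau=\Pr(\mathrm{Poi}(\mu)\ge t)\le\mu^t\le\theta^t/4.$$

We obtain a lower bound of order $\min\{1,N\theta/n\}$ for a single distribution $P$. A rule that knows $P$ can generate its own unlabeled data, so the bound holds for every $u$. This proves the claim for known $P$, and the bound $\min\{1,\Phi\}$ when $\rho<\theta$.

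**The bound $\Phi$ when $\rho\ge\theta$.** Let $M=\lceil t\log(e\rho/\theta)\rceil$. Take the nodes $z_0=1/2$ and $z_i=i^2$ for $1\le i\le M$. Their Lagrange weights at zero are $\ell_i=\prod_{j\ne i}z_j/(z_j-z_i)$. They satisfy

$$\sum_i\ell_i=1,\qquad \sum_i\ell_iz_i^r=0\quad(1\le r\le M). \tag{7}$$

For $i\ge1$, evaluating the product gives

$$|\ell_i|=\frac1{2i^2-1}\cdot\frac{2\,M!^2}{(M-i)!\,(M+i)!}\le\frac2{i^2}.$$

Thus $\sum_{i\ge1}|\ell_i|\le4$ and, by (7), $|\ell_0|\le5$. It follows that

$$\sum_i|\ell_i|/z_i\le14,\qquad\sum_i|\ell_i|\le9,\qquad\sum_i|\ell_i|z_i\le5M. \tag{8}$$

Put $\epsilon_0=1/(40K)$. Let $(\mu,\beta)=(\epsilon_0z_i/M,\operatorname{sign}\ell_i)$ with probability $|\ell_i|/(14z_i)$, and let it be $(0,1)$ with the remaining probability. By (7) and (8),

$$\Delta=\frac{\epsilon_0}{14M},\qquad\mathbb E\mu\le9\Delta,\qquad\mathbb E\mu^2\le5\epsilon_0\Delta=\frac\Delta{8K}.$$

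Moreover $\mu\le\epsilon_0M$, and $\mathbb E[\beta\mu^r]=0$ for $2\le r\le M+1$.

To bound $\tau$, use $\Pr(\mathrm{Bin}(m,\rho)\ge t)\le2^m\rho^t$ and expand $e^{-\mu}$. Because $t\ge2$, only powers $r\ge2$ of $\mu$ appear. With $r!\ge(r/e)^r$ and $3e\epsilon_0\le1/e$,

$$\tau\le\rho^t\sum_{r\ge2}\frac{3^r\,|\mathbb E[\beta\mu^r]|}{r!}\le\rho^t\sum_{r\ge M+2}(3e\epsilon_0)^r\le\frac{\rho^te^{-M}}4\le\frac{\theta^t}4 .$$

Since $M\le K\log(e\rho/\theta)$, Lemma 1 gives a lower bound of order $\min\{1,\Phi\}$.

**The bound $\sqrt{D/\nu}$.** This step is the standard argument of Assouad. Take $2D$ points $x_j^\pm$ and $g\equiv1$, so that the CLs carry no information. Let

$$P_\eta(x_j^\pm)=\frac{1\pm\delta\eta_j}{2D},\qquad\delta=\tfrac13\min\{1,\sqrt{D/\nu}\}.$$

The candidate $h_\eta$ predicts 1 at each $x_j^{\eta_j}$ and 2 elsewhere. Each wrong sign in the selected candidate costs $\delta/D$.

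Changing one sign changes the law of the data by KL divergence

$$\frac{\nu\delta}D\log\frac{1+\delta}{1-\delta}\le\frac{3\nu\delta^2}{D}\le\frac13.$$

By Pinsker's inequality, each sign is wrong with probability at least $1/4$ under uniform $\eta$. The expected regret is at least $\delta/4$. Taking the larger of the lower bounds completes the proof. ∎

### A.5 Proof of Theorem 2

The upper bounds are in Appendix B; in part (b), note that $\gamma\ge2\omega$. For the lower bounds define, with $0/0=0$,

$$\chi=\min\Big\{\sum_j\frac{(\sum_kv_kT_{kj})^2}{\sum_k|v_k|T_{kj}}\ :\ \sum_kv_k=0,\ \|v\|_1=1\Big\}\le1 .$$

We construct two candidates for which every rule has worst-case expected regret at least

$$c_K\min\{1,\ d/n,\ 1/(n\chi)\}. \tag{9}$$

**Class proportions and centers.** Let $v$ attain $\chi$, let $S$ be its support, and put $s_k=\operatorname{sign}v_k$. Let $k_+$ maximize $v_k$ and let $k_-$ minimize it. Then $|v_k|\le1/2$ for all $k$, and $|v_{k_\pm}|\ge1/(2K)$.

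Set $a_{k_\pm}=3K/|v_{k_\pm}|\in[6K,6K^2]$, and $a_k=3k$ for the other classes. Put $Z=\sum_ka_k|v_k|\in[3,6K^2]$. For $\eta\in\{\pm1\}$ and $k\in S$, define

$$\pi_k=\frac{a_k|v_k|+\eta v_k}Z,\qquad z_k=\frac{s_k}{a_k+\eta s_k}.$$

Then $\pi$ is a probability vector, and

$$\pi_kz_k=\frac{v_k}Z,\qquad \eta(\pi_{k_+}-\pi_{k_-})=\frac{v_{k_+}-v_{k_-}}Z\ge\frac1{6K^3}. \tag{10}$$

The centers $z_k$ lie in $[-1/2,1/2]$. All their denominators are at most $7K^2$, and centers of equal sign have denominators at least 3 apart. Hence any two centers are at least $3r$ apart, where $r=(7K^2)^{-2}/3$.

**The instances.** Fix $p\in(0,1]$ and a unit vector $w\in\mathbb R^{d-1}\times\{0\}$. With probability $1-p$, let $x=e_d$ with class 1. Otherwise draw $k\sim\pi$, draw $z$ uniformly from $[z_k-r,z_k+r]$, and let $x=zw+\zeta$ with class $k$. Here $\zeta$ is standard Gaussian on the orthogonal complement of $w$ in $\mathbb R^{d-1}\times\{0\}$.

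These classes come from a linear target. Give class $k\in S$ the score $z_k\langle w,x\rangle-z_k^2/2$, give the other classes the score $-2$, and add $3x_d$ to the score of class 1.

The candidate $h_\pm$ predicts $k_\pm$ when $x_d<1/2$ and predicts 1 otherwise. By (10), selecting $h_{-\eta}$ costs at least $p/(6K^3)$.

**A common reference law.** Put $q_j=\sum_ka_k|v_k|T_{kj}/Z$. Labels with $q_j=0$ never occur away from $e_d$ and are omitted below. Let $Q$ agree with the above law at $e_d$. With the remaining probability $p$, let $Q$ draw $x$ standard Gaussian in $\mathbb R^{d-1}\times\{0\}$ and $\bar y\sim q$ independently. This law depends on neither $\eta$ nor $w$.

Fix $\eta$. The likelihood ratio $L_w$ of one observation with respect to $Q$ equals 1 at $e_d$. Elsewhere it equals $f_{\bar y}(\langle w,x\rangle)$, where

$$f_j(z)=\frac{\sum_{k\in S}\pi_kT_{kj}\mathbf 1[|z-z_k|\le r]}{2r\,\varphi(z)\,q_j}\le B_K:=\frac1{r\varphi(1)}$$

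and $\varphi$ is the standard normal density.

Put $\delta_j=\sum_kv_kT_{kj}/(Zq_j)$. Then $\sum_jq_j\delta_j=0$ and $\sum_jq_j\delta_j^2\le\chi$. Let $\hat f_{j,i}$ be the coefficients of $f_j$ in the orthonormal Hermite basis. The definition of $\pi$ and (10) give

$$\hat f_{j,0}=1+\eta\delta_j,\qquad \hat f_{j,1}=\delta_j,\qquad \sum_i\hat f_{j,i}^2\le B_K^2.$$

For standard Gaussians $G,G'$ with correlation $\alpha$, Mehler's formula states that $\mathbb Ef(G)f(G')=\sum_i\hat f_i^2\alpha^i$. Therefore

$$\mathbb E_Q[L_wL_{w'}]\le1+p\big(2\chi+B_K^2\langle w,w'\rangle^2\big).$$

Draw $w$ uniformly from $\{\pm1\}^{d-1}/\sqrt{d-1}$. Let $\bar P_\eta$ be the resulting law of $n$ observations, and let $w'$ be an independent copy of $w$. The even moments of $\langle w,w'\rangle$ are at most those of $N(0,1/(d-1))$. So, whenever $2B_K^2pn<d-1$,

$$\mathbb E_{Q^n}\Big(\frac{d\bar P_\eta}{dQ^n}\Big)^2=\mathbb E_{w,w'}\big(\mathbb E_Q[L_wL_{w'}]\big)^n\le e^{2pn\chi}\Big(1-\frac{2B_K^2pn}{d-1}\Big)^{-1/2}.$$

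Take $p=c\min\{1,d/n,1/(n\chi)\}$, with $c$ small enough in terms of $K$ that the right side is at most $5/4$. Each $\bar P_\eta$ is then within $1/4$ of $Q^n$ in total variation. Under uniform $\eta$, every rule selects $h_{-\eta}$ with probability at least $1/4$. This proves (9). With $\epsilon_K=c_K/2$, it follows that

$$n^*\ge c_K\min\{d,1/\chi\}/\epsilon .$$

**Part (a).** If $T^\top v=0$ with $v\neq0$, then $\sum_kv_k=0$ because $T\mathbf 1=\mathbf 1$. Thus $\chi=0$.

**Part (b).** It suffices to show $\chi\le32K\sigma_{\min}^2/\omega$. This is clear if $\sigma_{\min}>1/2$. Otherwise take a Euclidean unit vector $v'$ with $\|T^\top v'\|_2=\sigma_{\min}$. The mean of its entries is $\bar v=\mathbf 1^\top T^\top v'/K$, so $|\bar v|\le\sigma_{\min}/\sqrt K$.

The vector $v''=v'-\bar v\mathbf 1$ has zero sum and satisfies

$$\|v''\|_1\ge1/2,\qquad\|T^\top v''\|_2\le(1+\sqrt K)\sigma_{\min}.$$

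For $v=v''/\|v''\|_1$, the $j$-th denominator in the definition of $\chi$ is at least $\omega(1-|v_j|)\ge\omega/2$. Hence

$$\chi\le8(1+\sqrt K)^2\sigma_{\min}^2/\omega\le32K\sigma_{\min}^2/\omega.\qquad ∎$$

## B Details of the Connections to Previous Methods

The bounds in this appendix are routine consequences of the methods in [4,5,6]. They are included for completeness.

**Unbiased risk estimator.** If $T$ is invertible, then $n^{-1}\sum_i(T^{-1})_{\bar y_i,h(x_i)}$ has mean $1-R_{01}(h)$. Its summands are bounded by $\sigma_{\min}^{-1}$. Hoeffding's lemma and (3) give expected regret $O(\sigma_{\min}^{-1}\sqrt{D/n})$. In particular $n^*=O(\sigma_{\min}^{-2}\epsilon^{-2})$.

**Learning the target and comparing.** Fit a classifier $\hat g$ on half of the sample. On the other half, select the candidate that agrees most often with $\hat g$. For every $h$ we have $|P(h\ne\hat g)-R_{01}(h)|\le R_{01}(\hat g)$. So the expected regret is at most

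$$2\,\mathbb ER_{01}(\hat g)+O(\sqrt{D/n}).$$

For cell targets, let $\hat g$ be the $L_1$ decoding of the empirical CL distribution in each cell, computed from $n_1$ examples. The argument for (2) gives

$$\mathbb ER_{01}(\hat g)\le2^K\sum_cP(c)e^{-\kappa n_1P(c)}\le\frac{2^KN}{\kappa n_1}.$$

For linear targets, let $\hat g$ minimize the empirical loss $\|T_{g'(x)}-e_{\bar y}\|_2^2\in[0,2]$ over linear classifiers $g'$. The excess expected loss of $g'$ is

$$\mathbb E\|T_{g'(x)}-T_{g(x)}\|_2^2\ge\frac{\gamma^2}K R_{01}(g').$$

A linear classifier is determined by $\binom K2$ affine comparisons. By Sauer's lemma, there are at most $(en_1/(d+1))^{K^2(d+1)}$ labelings of $n_1\ge d+1$ points. If a bounded loss class has at most $\Pi\ge2$ loss vectors on every sample of size $n_1$, then empirical minimization has expected excess loss $O(\sqrt{\log\Pi/n_1})$ [18, Ch. 26]. Hence

$$\mathbb ER_{01}(\hat g)=O\Big(\frac{K^2}{\gamma^2}\sqrt{\frac{d\log(en_1/d)}{n_1}}\Big),$$

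and $n^*=O(d)$ for fixed $K$, $\gamma$ and $\epsilon$.
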